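# EFFICIENT SCORE TESTS FOR ARBITRARY KNOWN AND FOR UNKNOWN SYMMETRIC MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response $Y$ follows a generalized linear model in a scalar predictor $X$, which is seen only through $W=X+Z$. Stefanski and Carroll (1991) gave an asymptotically efficient test of no association for a smooth predictor density and a known error density satisfying several Fourier conditions. We construct an efficient test for every known error distribution, assuming of $X$ only a finite positive variance. We then construct a test that is efficient when the error distribution is symmetric but unknown, without replicates or validation data. This requires three conditions. First, $E\exp(c|X|^p)<\infty$ for some $c>0$ and $p>4/3$. Second, the zeros of the moment generating function of $X$ satisfy a separation condition, which holds for almost every exponential tilt. Third, either $X$ has no normal factor or the error variance is finite and known. The exponent $4/3$ is sharp. For a class of bounded predictors and unknown symmetric errors, we also find the exact minimax rate for estimating $E(X|W=w)$.

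*Key Words and Phrases:* Adaptive tests, Deconvolution, Empirical Bayes, Entire functions, Generalized linear models, Measurement error, Score tests.

*AMS subject classifications.* Primary 62J12; secondary 62G10, 62G20, 60E10.

*Abbreviated title:* Efficient Score Tests.

## 1. INTRODUCTION

Suppose that, given $X=x$, the response $Y$ has likelihood

$$\exp\big[\{y\zeta-b(\zeta)\}/\gamma+c(y,\gamma)\big],\qquad \zeta=g(\alpha+\beta x).\tag{1.1}$$

The data are $n$ independent copies of $(Y,W)$, where $W=X+Z$ and $Z$ is independent of $(X,Y)$. We test $H_0:\beta=0$ against $\beta>0$, with $\alpha$ and $\gamma$ unknown. Write $G$ and $Q$ for the laws of $X$ and $Z$, and put $P=(G,Q)$. Throughout, $EX^2<\infty$, $g(\alpha)$ is interior to the natural parameter space, $b''(g(\alpha))>0$, and $g'(\alpha)$ exists and is positive.

If $m(w)=E(X|W=w)$ were known, one would use the score statistic

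$$T_E=n^{-1/2}\sum_{i=1}^n m(W_i)(Y_i-\bar Y)\big/(S_mS_Y),\tag{1.2}$$

where $S_m$ and $S_Y$ are the empirical standard deviations of $\{m(W_i)\}$ and $\{Y_i\}$ (Tosteson and Tsiatis, 1988). Let $z_\epsilon$ be the upper $\epsilon$ point of the standard normal distribution $\Phi$. At the parameter value $(\alpha+n^{-1/2}a_1,\ n^{-1/2}a_2)$, the probability that $T_E>z_\epsilon$ tends to

$$1-\Phi(z_\epsilon-a_2\iota\tau),\qquad \iota^2=g'(\alpha)^2b''(g(\alpha))/\gamma,\qquad \tau^2=\mathrm{Var}\{m(W)\}.\tag{1.3}$$

No test of asymptotic level $\epsilon$ does better; see Lemma A.3. We call a sequence of tests *efficient at* $P$ if its rejection probability tends to (1.3) for all real $a_1$ and all $a_2\ge0$.

Stefanski and Carroll (1991) obtained an efficient test by inserting a deconvolution estimator of $m$ into (1.2). Their error density is known, symmetric and of finite variance. Its characteristic function is integrable and free of zeros, with a polynomially bounded logarithmic derivative. Their predictor has a density with two bounded continuous derivatives, and there are further moment conditions involving the response.

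We first show that when $Q$ is known, all of these conditions can be deleted. Neither law need have a density, $Z$ need have no moments, and $G$ need not be identifiable.

We then remove the assumption that $Q$ is known. For a nonparametric class of predictors with tails of order $\exp(-c|x|^p)$, $p>4/3$, a single test is efficient under all symmetric errors. At $p=4/3$ no test has this property, even if the error variance is given.

For known errors, estimation of $m$ is an empirical Bayes problem (Robbins, 1964). Rates under conditions on the error density are given by Pensky (1997), and for normal errors by Zhang (1997) and Jiang and Zhang (2009). Torres (2026) characterizes when a posterior mean is determined by the marginal density, and notes that a nonvanishing error characteristic function suffices.

For unknown symmetric errors the closest work is that of Delaigle and Hall (2016). They estimate $G$ from the phase of the characteristic function of $W$, assuming that $G$ is the unique law of least variance with that phase. We borrow both the use of the phase and the least variance rule, and we prove identification under explicit conditions. See also Florens, Simar and Van Keilegom (2020). The role of paired zeros in recovering a finite sequence from its phase is due to Hayes, Lim and Oppenheim (1980). Hadamard factorization was used for multivariate deconvolution with unknown noise by Gassiat, Le Corff and Lehéricy (2022). These papers do not address efficient testing.

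## 2. CONDITIONAL EXPECTATIONS AND TESTS

Let $\phi_G$ be the characteristic function of $G$, and let $M_G(z)=\int e^{zx}dG(x)$ for complex $z$. Let $N_s$ be the centered normal law of variance $s\ge0$. We say that $G$ has a *normal factor* if $G=G'*N_s$ for some law $G'$ and some $s>0$. We consider two models.

**Model K.** The law $Q$ is known and arbitrary, and $EX^2<\infty$.

**Model S.** The law $Q$ is unknown and symmetric about zero. We are given $\sigma^2\in[0,\infty]$ with $EZ^2\le\sigma^2$; the value $\sigma^2=\infty$ imposes no restriction. In addition:

(a) $E\exp(c|X|^p)<\infty$ for some $c>0$ and $p>4/3$;

(b) for some $L$, any two zeros $z,z'$ of $M_G$, distinct or not, satisfy

$$|z+z'|\ge\exp\{-L(1+|z|)\};\tag{2.1}$$

(c) either $G$ has no normal factor, or $EZ^2=\sigma^2<\infty$.

The constants in (a) and (b) are unknown. Condition (b) is a quantitative way of saying that $M_G(z)$ and $M_G(-z)$ have no common zero. It is discussed in Section 3.

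One construction serves both models. It uses sets $\mathcal P_1,\mathcal P_2,\ldots$ of pairs and a criterion $v$. In Model K, $\mathcal P_L$ consists of the pairs with the given $Q$ and $\int x^2dG\le L$, and $v\equiv0$. In Model S, $v(P)$ is the variance of $G$, and $\mathcal P_L$ consists of the pairs for which $Q$ is symmetric, $\int z^2dQ\le\sigma^2$, (2.1) holds, and

$$M_G(t)\le L\exp\{(1+|t|)^{4-1/L}\}\quad\text{for all real }t.\tag{2.2}$$

For any pair $P$, write $F_P=G*Q$ and $m_P(w)=E_P(X|W=w)$. With $K(u)=(1-|u|)_+$, define for $k=1,2,\ldots$

$$m_{k,P}(w)=\frac{E_P[XK\{k(W-w)\}]}{E_P[K\{k(W-w)\}]+k^{-2}}.\tag{2.3}$$

Let $F_n$ be the empirical law of $\{W_i\}$, let $\|\cdot\|_n$ be the norm of $L^2(F_n)$, and let $d$ be the Lévy metric. The estimator is defined in three steps.

1. Let $\hat L$ be the least $L$ for which $\mathcal C_{n,L}=\{P\in\mathcal P_L:d(F_P,F_n)<n^{-1/4}\}$ is nonempty. Put $\mathcal C_n=\mathcal C_{n,\hat L}$.
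2. Choose $\hat P\in\mathcal C_n$ with $v(\hat P)<\inf_{\mathcal C_n}v+1/n$.
3. Put $\hat m=m_{\hat k,\hat P}$, where $\hat k$ is the largest $k\le n$ such that

$$\|m_{k,P'}-m_{k,P''}\|_n\le4|v(P')-v(P'')|^{1/2}+1/k\quad\text{for all }P',P''\in\mathcal C_n.\tag{2.4}$$

If there is no such $L$ or no such $k$, put $\hat m=0$. By the continuity properties proved in the appendix, each step can be carried out on a fixed countable dense subset of $\mathcal P_L$. Taking the first admissible point in Step 2 makes $\hat m$ measurable.

Minimizing a functional over a neighborhood of $F_n$ is a device of Donoho (1988). It gives only weak convergence, under which conditional expectations are not continuous. Step 3 therefore lets the data determine how finely $m$ can be resolved. The first term on the right of (2.4) allows for the transfer of a normal factor between $X$ and $Z$. All proofs are in the appendix.

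**THEOREM 1.** *In Model K and in Model S, $\|\hat m-m\|_n\to0$ almost surely.*

Let $T$ be (1.2) with $m$ replaced by $\hat m$, and set $T=0$ if the denominator vanishes. Our main result follows.

**THEOREM 2.** *Assume Model K or Model S, and that $X$ is not constant. Then $T-T_E\to0$ in probability under every sequence $(\alpha+n^{-1/2}a_1,n^{-1/2}a_2)$, and the test that rejects when $T>z_\epsilon$ is efficient at $P$. The randomized test that refers $T$ to its distribution under permutations of $\{Y_i\}$ is also efficient at $P$. The latter test has size exactly $\epsilon$ for every $n$, whether or not either model holds.*

The assertion for Model K covers every case treated in Theorem 2 of Stefanski and Carroll (1991). The next theorem shows that the tail condition in Model S is sharp. It applies to all tests, including those that use the responses to estimate $m$.

**THEOREM 3.** *i) There are two pairs, with symmetric errors and nonconstant predictors satisfying (b) and $E\exp(c|X|^{4/3})<\infty$ for some $c>0$, such that no sequence of tests is efficient at both. They can be chosen to have the same finite error variance. Alternatively, they can be chosen so that neither predictor has a normal factor.*

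*ii) Let $G$ be nondegenerate, satisfy (a) and (b), and have no normal factor. Let $Q$ and $S$ be symmetric laws, with $S$ of finite positive variance. Then no sequence of tests is efficient at both $(G,S*Q)$ and $(G*S,Q)$.*

In part ii), let $G$ be a two-point law with unequal masses. If $S$ is uniform on $\{-1,1\}$, then $G*S$ violates only (b). If $S$ is normal, it violates only (c). Thus neither condition can be deleted when $\sigma^2=\infty$.

Stefanski and Carroll also obtained polynomial rates for estimating $m(w)$ at a point. We give a counterpart for unknown errors. Fix $w$, and let $\mathcal R_L$ be the set of pairs such that $Q$ is symmetric, $|X|\le L$, $EZ^2\le L$,

$$|M_G(z)|+|M_G(-z)|\ge e^{-L(1+|z|)}\quad\text{for all complex }z,\tag{2.5}$$

$$\int|t|\{|\phi_G(t)|+|\phi_G'(t)|\}|\phi_Q(t)|\,dt\le L,\tag{2.6}$$

and $f_W(w)\ge1/L$. By (2.6), the density $f_W$ and the product $mf_W$ have continuous versions, and we use these.

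**THEOREM 4.** *For each $w$ and each sufficiently large $L$, there are constants $0<c_1<c_2<\infty$ such that, for all large $n$,*

$$c_1\Big(\frac{\log\log n}{\log n}\Big)^2\le\inf_{\tilde m}\sup_{P\in\mathcal R_L}E_P\{\tilde m-m_P(w)\}^2\le c_2\Big(\frac{\log\log n}{\log n}\Big)^2.$$

*The infimum is over all estimators based on $W_1,\ldots,W_n$.*

## 3. APPLICATIONS

Model K includes uniform, lattice, skewed and Cauchy errors. It also includes the error density $(1-\cos z)/(\pi z^2)$, whose characteristic function vanishes outside $[-1,1]$. In that case $G$ is not identifiable in general, but the test is still efficient.

In their analysis of dietary fat and breast cancer, Stefanski and Carroll fixed the error variance and computed separate statistics for normal and double-exponential errors. Model S with $EZ^2=\sigma^2$ addresses this kind of situation, in which the variance is available and the shape is not. If (a) and (b) hold, no choice of shape is needed.

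Condition (b) holds whenever the zeros of $M_G$ all lie in a half-plane $\Re z\ge\eta>0$, or all in a half-plane $\Re z\le-\eta$. Examples are two-point laws with unequal masses and binomial laws with success probability different from $1/2$. Normal laws, and mixtures of two normals with a common variance and unequal weights, are further examples. These last two have normal factors, so they require the error variance to be known.

Condition (b) is also typical in the following sense. Take any $G$ satisfying (a), and form the exponential family $dG_u(x)\propto e^{ux}dG(x)$. Lemma A.4 shows that $G_u$ satisfies (b) for almost every $u$. Tilting preserves (a) and the absence of a normal factor. A law supported on a half-line has no normal factor, so (c) is automatic for nonnegative exposures.

The gain over the usual test, which replaces $m(W)$ by $W$, can be large. When $EZ^2<\infty$, the relative efficiency of that test is the squared correlation of $W$ and $m(W)$. Let $X$ be Bernoulli with mean $1/3$, and let $Z=\pm a$ with equal probabilities, where $a>1$. Then $W$ determines $X$, and the relative efficiency is $2/(2+9a^2)$. The test for Model S with $\sigma^2=\infty$ is given neither $a$ nor the form of either law. It nevertheless has the same local power as the score test based on $X$ itself.

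## 4. CONCLUSION

With a known error distribution, a finite positive predictor variance is enough for efficient testing. With an unknown symmetric error distribution, efficient testing remains possible under (b) and (c) for tail exponents above $4/3$, and it becomes impossible at $4/3$. The efficiency proof uses no rate of convergence. This matters because the best pointwise rate can be logarithmic.

As in Stefanski and Carroll (1991), efficiency is proved at each fixed pair of laws, not uniformly over pairs. We do not claim that the particular bound in (2.1) is necessary. Our estimators involve optimization over infinite-dimensional sets, and we have not developed a practical algorithm for them.

## REFERENCES

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society B*, **78** 231-252.

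Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, **16** 1390-1420.

Florens, J.-P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association*, **115**, no. 529.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, **50** 303-323.

Hájek, J. (1961). Some extensions of the Wald-Wolfowitz-Noether theorem. *Annals of Mathematical Statistics*, **32** 506-523.

Hayes, M. H., Lim, J. S. and Oppenheim, A. V. (1980). Signal reconstruction from phase or magnitude. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, **28** 672-680.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, **37** 1647-1684.

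Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics*, **16** 483-520.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin, London.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, **16** 63-76.

Pensky, M. (1997). Empirical Bayes estimation of a location parameter. *Statistics & Decisions*, **15** 1-16.

Robbins, H. (1964). The empirical Bayes approach to statistical decision problems. *Annals of Mathematical Statistics*, **35** 1-20.

Stefanski, L. A. and Carroll, R. J. (1991). Deconvolution-based score tests in measurement error models. *Annals of Statistics*, **19** 249-259. Our references are to the technical report version, No. 1927R, May 1989.

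Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.

Tosteson, T. and Tsiatis, A. (1988). The asymptotic relative efficiency of score tests in a generalized linear model with surrogate covariates. *Biometrika*, **75** 507-514.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statistica Sinica*, **7** 181-193.

## APPENDIX

Convergence of pairs means weak convergence of both coordinates. The norm of $L^2(F)$ is $\|\cdot\|_F$. Put $\psi_G(it)=-i\phi_G'(t)/\phi_G(t)$. This is defined near $t=0$, and it extends to the meromorphic function $M_G'/M_G$ when $M_G$ is entire. By independence,

$$\int e^{itw}m_P(w)\,dF_P(w)=-i\phi_G'(t)\phi_Q(t).\tag{A.1}$$

The right side equals $\psi_G(it)\phi_{F_P}(t)$ wherever $\phi_G(t)\ne0$.

We use two classical theorems. By Hadamard's theorem, if two entire functions of order less than 4 have the same zeros with the same multiplicities, their ratio is the exponential of a polynomial of degree at most 3. By Marcinkiewicz's theorem, the exponential of a polynomial of degree greater than 2 is never a characteristic function (Lukacs, 1970, Chapter 7).

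**Lemma A.1.** *i) If $P_j\to P$ and $\sup_j\int x^2dG_j<\infty$, then for each $k$ the bounded continuous functions $m_{k,P_j}$ converge uniformly to $m_{k,P}$.*

*ii) If $F_P=F_{P'}=F$, then $\|m_{k,P}-m_{k,P'}\|_F\le4\|m_P-m_{P'}\|_F$.*

*iii) The functions $r_k=\sup_{j\ge k}|m_{j,P}-m_P|$ tend to zero in $L^2(F_P)$.*

**Proof of Lemma A.1.** For i), realize $(X_j,Z_j)\to(X,Z)$ almost surely. Uniform integrability gives $E|X_j-X|\to0$. The numerators in (2.3) differ by at most

$$E|X_j-X|+E\{|X|\min(1,k|W_j-W|)\},$$

which does not depend on $w$ and tends to zero. The denominators converge uniformly in the same way, and they are at least $k^{-2}$.

For $f\in L^2(F)$, let $f^*(w)$ be the supremum of the $F$-averages of $|f|$ over intervals centered at $w$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence $f\mapsto f^*$ is of weak type $(1,1)$ with constant 2, and the usual interpolation argument gives $\|f^*\|_F\le4\|f\|_F$.

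Now $K\{k(u-w)\}=\int_0^1 1\{|u-w|\le s/k\}ds$. Thus $m_{k,P}(w)$ is $\rho_k(w)$ times a weighted mean of averages of $m_P$ over such intervals, where

$$\rho_k=\frac{D_k}{D_k+k^{-2}},\qquad D_k(w)=\int K\{k(u-w)\}dF(u).$$

Both $\rho_k$ and the weights depend only on $F$. Therefore $|m_{k,P}-m_{k,P'}|\le(m_P-m_{P'})^*$, which proves ii).

By the differentiation theorem for Radon measures (Mattila, 1995, Theorem 2.12 and Corollary 2.14), two facts hold for $F$-almost every $w$. The averages of $m_P$ over $[w-h,w+h]$ tend to $m_P(w)$ as $h\to0$, and $h/F[w-h,w+h]$ has a finite limit. The second fact gives $\liminf kD_k(w)>0$, so $\rho_k(w)\to1$. Hence $r_k\to0$ almost everywhere. Since $r_k\le m_P^*+|m_P|$, part iii) follows by dominated convergence. ••

**Lemma A.2.** *In either model the following hold.*

*i) Each $\mathcal P_L$ is closed. On it, $\int x^2dG$ is bounded and $v$ is continuous.*

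*ii) If $P_1,P_2\in\bigcup_L\mathcal P_L$ and $F_{P_1}=F_{P_2}=F$, then $\|m_{P_1}-m_{P_2}\|_F^2\le|v(P_1)-v(P_2)|$.*

*iii) Let $P$ be the true pair, and put $\mathcal I_L=\{P'\in\mathcal P_L:F_{P'}=F_P\}$. There is a least $L_0$ for which $\mathcal I_{L_0}$ is nonempty. Some minimizer $P^*$ of $v$ over $\mathcal I_{L_0}$ satisfies $m_{P^*}=m_P$ almost everywhere.*

**Proof of Lemma A.2.** In Model K, part i) is clear. For ii), $\phi_{G_1}=\phi_{G_2}$ on the open set $\{\phi_Q\ne0\}$, so the derivatives agree there. Off this set, (A.1) is zero for both pairs. The measures $m_{P_1}dF$ and $m_{P_2}dF$ therefore have the same Fourier transform, and $m_{P_1}=m_{P_2}$ almost everywhere. In iii), any $P^*\in\mathcal I_{L_0}$ will do.

Now consider Model S. Under (2.2), weak convergence $G_j\to G$ implies locally uniform convergence $M_{G_j}\to M_G$ on the complex plane. The variances therefore converge, and (2.2) passes to the limit. By Hurwitz's theorem, every zero of $M_G$ is a limit of zeros of $M_{G_j}$, so (2.1) also passes to the limit. The conditions on $Q$ are closed, and $x^2\le e^x+e^{-x}$. This proves i).

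For ii), write $M_j=M_{G_j}$ and suppose that $s=v(P_2)-v(P_1)\ge0$. By symmetry of the errors,

$$M_1(it)M_2(-it)\phi_{Q_1}(t)\phi_{Q_2}(t)=|\phi_F(t)|^2.$$

The factor $\phi_{Q_1}\phi_{Q_2}$ is even and is nonzero near the origin. Analytic continuation gives

$$M_1(z)M_2(-z)=M_1(-z)M_2(z)\quad\text{for all }z.\tag{A.2}$$

If $M_1$ has a zero at $z$, then $M_1(-z)\ne0$ by (2.1). Hence $M_2$ vanishes at $z$ to at least the same order. The converse holds as well.

Since $|M_j(z)|\le M_j(\Re z)$, both functions have order less than 4. Thus $M_2=M_1e^h$ for a polynomial $h$ of degree at most 3 with $h(0)=0$. By (A.2), $h$ is even, and comparison of variances gives $h(z)=sz^2/2$. Condition (2.1) also excludes real zeros of $\phi_{G_1}$, because these occur in opposite pairs. We may therefore cancel $\phi_{G_1}$ to obtain

$$G_2=G_1*N_s,\qquad Q_1=N_s*Q_2.\tag{A.3}$$

Write $W=X_1+V+Z_2$, with independent summands having laws $G_1,N_s,Q_2$. Then $m_{P_2}(W)-m_{P_1}(W)=E(V|W)$, whose second moment is at most $s$. This proves ii).

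For iii), condition (a) and Young's inequality give $M_G(t)\le C\exp(C|t|^{p/(p-1)})$, and $p/(p-1)<4$. Together with (b), this puts $P$ in $\mathcal P_L$ for large $L$, so $L_0$ exists. Take any $P'\in\mathcal I_{L_0}$. If $v(P')<v(P)$, then (A.3) gives $G=G'*N_s$ and $Q'=Q*N_s$ with $s>0$. This contradicts each alternative in (c).

Hence $v(P')\ge v(P)$ and $G'=G*N_s$ for some $s\ge0$. It follows that $M_G\le M_{G'}$ on the real line and that the two functions have the same zeros. So $P\in\mathcal I_{L_0}$, and we may take $P^*=P$. ••

**Proof of Theorem 1.** Let $F=F_P$, and define $r_k$ using $P^*$. By the Dvoretzky-Kiefer-Wolfowitz inequality and the Borel-Cantelli lemma, almost surely $d(F_n,F)<n^{-1/4}$ for all large $n$. By the strong law, almost surely $\|r_k\|_n\to\|r_k\|_F$ for every $k$. Fix a sample sequence with both properties.

Suppose that $P_n\in\mathcal C_{n,L}$ along a subsequence, with $L$ fixed. The predictor laws are tight and $F_{P_n}\to F$. Since $Z=W-X$, the error laws are also tight. A further subsequence therefore converges to a point of $\mathcal I_L$.

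It follows that $\mathcal C_{n,L}$ is eventually empty for each $L<L_0$. Thus eventually $\hat L=L_0$ and $P^*\in\mathcal C_n$. Step 2 gives $\limsup v(\hat P)\le v(P^*)$, and the subsequence property gives $\liminf v(\hat P)\ge v(P^*)$.

Fix $k$, and suppose that (2.4) fails for infinitely many $n$. Extracting convergent subsequences and using Lemma A.1 i), we find $P',P''\in\mathcal I_{L_0}$ with

$$\|m_{k,P'}-m_{k,P''}\|_F\ge4|v(P')-v(P'')|^{1/2}+1/k.$$

This contradicts Lemmas A.1 ii) and A.2 ii). Hence $\hat k\to\infty$.

Apply (2.4) at $\hat k$ to $\hat P$ and $P^*$. For every fixed $k$ and all large $n$,

$$\|\hat m-m\|_n\le4|v(\hat P)-v(P^*)|^{1/2}+1/\hat k+\|r_k\|_n.$$

The right side tends to $\|r_k\|_F$. Let $k\to\infty$ and use Lemma A.1 iii). ••

Let $U$ be $Y$ standardized to have mean zero and variance one under $(\alpha,0)$, and define

$$V_n=n^{-1/2}\sum_{i=1}^n\{m(W_i)-EX\}U_i/\tau.$$

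**Lemma A.3.** *Let $0<\mathrm{Var}(X)<\infty$ and let $Q$ be arbitrary. Then $\tau>0$, and the local sequences in (1.3) are contiguous to $(\alpha,0)$. Moreover:*

*i) If a sequence of tests has upper limiting size at most $\epsilon$ under every $(\alpha+n^{-1/2}a_1,0)$, then its upper limiting power is at most (1.3).*

*ii) Tests $\varphi_n$ are efficient at $P$ if and only if $\varphi_n-1\{V_n>z_\epsilon\}\to0$ in probability under $(\alpha,0)$.*

*iii) If one sequence is efficient at two such pairs with $F_{P_1}=F_{P_2}$, then $\psi_{G_2}(it)=c_0+c_1\psi_{G_1}(it)$ near $t=0$ for some constants $c_0,c_1$.*

**Proof of Lemma A.3.** If $m$ equals a constant $\mu$, then (A.1) gives $\phi_G(t)=e^{i\mu t}$ near zero, so $X$ is constant. Hence $\tau>0$.

As a function of the linear predictor, (1.1) is differentiable in quadratic mean at $\alpha$, with score $\iota U$. Write the squared $L^2$ remainder at $\alpha+u$ as $u^2r(u)$. Then $r(u)\to0$ as $u\to0$, and $r$ is bounded because Hellinger distances are bounded. Dominated convergence gives

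$$E[(a_1+a_2X)^2r\{t(a_1+a_2X)\}]\to0\quad\text{as }t\to0.$$

The law of $(X,Z,Y)$ along the path $(\alpha+ta_1,ta_2)$ is therefore differentiable in quadratic mean, with score $\iota(a_1+a_2X)U$.

This property is inherited by the law of any statistic, and the new score is the conditional expectation of the old one (Le Cam and Yang, 1988). The score of $(W,Y)$ is thus $\iota\{a_1+a_2m(W)\}U$. Local asymptotic normality and contiguity follow (van der Vaart, 1998, Theorem 7.2). By Le Cam's third lemma, $V_n$ is asymptotically $N(\delta,1)$ under the local sequence, where $\delta=a_2\iota\tau$.

The log likelihood ratio of the local parameter $(a_1,a_2)$ to the local null parameter $(a_1+a_2EX,0)$ is

$$\log\Lambda_n=\delta V_n-\delta^2/2+o_p(1).$$

The Neyman-Pearson lemma gives i), and contiguity gives sufficiency in ii).

For necessity, take $a_2=1$ and $a_1=-EX$. Put $\kappa=\exp(\delta z_\epsilon-\delta^2/2)$ and $\chi_n=1\{\Lambda_n>\kappa\}$. Then $\chi_n-1\{V_n>z_\epsilon\}\to0$ in probability. An efficient $\varphi_n$ has the same limiting size and power as $\chi_n$. Hence, under $(\alpha,0)$,

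$$E\{|\chi_n-\varphi_n|\,|\Lambda_n-\kappa|\}=E\{(\chi_n-\varphi_n)(\Lambda_n-\kappa)\}\to0.$$

The limit law of $\Lambda_n$ is continuous, so $\chi_n-\varphi_n\to0$ in probability.

In iii), the two pairs give the same law to the data under $(\alpha,0)$. The two versions of $V_n$ are jointly asymptotically normal, with the correlation of $m_{P_1}(W)$ and $m_{P_2}(W)$. By ii), this correlation must be one. Thus $m_{P_2}=c_0+c_1m_{P_1}$, and (A.1) completes the proof. ••

**Proof of Theorem 2.** Work under $(\alpha,0)$, where $\{Y_i\}$ is independent of $\{W_i\}$. Given $\{W_i\}$, the difference of the numerators of $T$ and $T_E$ has mean zero and variance at most $\mathrm{Var}(Y)\|\hat m-m\|_n^2$. Also $|S_{\hat m}-S_m|\le\|\hat m-m\|_n$ and $S_m\to\tau>0$. Theorem 1 gives $T=T_E+o_p(1)=V_n+o_p(1)$. The first assertions now follow from Lemma A.3.

Under $H_0$ the responses are exchangeable given $\{W_i\}$, so the permutation test has exact size. Let $x_i$ and $y_i$ be the empirically standardized values of $\hat m(W_i)$ and $Y_i$. By Hájek (1961, Theorem 4.1), the permutation law of $T$ tends to $N(0,1)$ provided that $\max_i(x_i^2+y_i^2)=o(n)$ and, for each $\eta>0$,

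$$n^{-2}\sum_{i,j}x_i^2y_j^2\,1\{|x_iy_j|>\eta n^{1/2}\}\to0.$$

The last expression is at most

$$n^{-1}\sum_i x_i^2\,1\{x_i^2>\eta n^{1/2}\}+n^{-1}\sum_i y_i^2\,1\{y_i^2>\eta n^{1/2}\}.$$

By Theorem 1 and the strong law, the empirical laws of $\{x_i\}$ and $\{y_i\}$ converge almost surely, together with their second moments. Their squares are therefore uniformly integrable, which verifies both conditions. The permutation critical value tends to $z_\epsilon$, and Lemma A.3 ii) applies. ••

Two lemmas are needed for Theorem 3.

**Lemma A.4.** *If $M_G$ is entire of finite order, then $G_u$ satisfies (b) for Lebesgue-almost every real $u$.*

**Proof of Lemma A.4.** Let $z_i$ be the zeros of $M_G$, so that those of $M_{G_u}$ are $z_i-u$. Put $r_{ij}=\max(|z_i|,|z_j|)$. The number of zeros in a disc grows at most polynomially with its radius, so $\sum_{i,j}e^{-r_{ij}}<\infty$.

By the Borel-Cantelli lemma, for almost every $u$ the numbers $|z_i+z_j-2u|$ are all positive, and all but finitely many exceed $e^{-r_{ij}}$. If $|z_i+z_j-2u|<1$, then $r_{ij}\le|z_i-u|+|u|+1$. Hence (2.1) holds for some $L$. ••

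Let $q$ be the real even function with Fourier transform $e^{-t^4}$. It integrates to one and takes negative values. A shift of contour shows that it decreases faster than any exponential. For $0\le u\le1$ and an integer $J$, let $A_u$ be the probability law proportional to

$$\sum_{j\ge J}\omega_j(u)N(uj^2,j^2),\qquad\omega_j(u)=\exp(-10^{-6}j^4+u^2j^2/2).$$

Then $A_0$ is symmetric, and $A_u$ is its exponential tilt.

**Lemma A.5.** *If $J$ is sufficiently large, $B_u=A_u*q$ is a probability law for every $u\in[0,1]$.*

**Proof of Lemma A.5.** Only nonnegativity needs proof. Let $q_j=q*N_{j^2}$. We first show that, for $j\ge4$,

$$q_j(x)\ge(6j)^{-1}\exp(-2x^2/j^2)\quad\text{if }|x|\le j^3/6,\tag{A.4}$$

$$|q_j(x)|\le\exp(-|x|^{4/3}/10)\quad\text{if }|x|\ge j^3/6.\tag{A.5}$$

We may take $x\ge0$. Put $h(z)=j^2z^2/2-z^4$. Fourier inversion and a shift of contour give, for every real $s$,

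$$q_j(x)=(2\pi)^{-1}\int\exp\{h(s+it)-(s+it)x\}\,dt.$$

Suppose that $x\le j^3/6$. Since $h'(j/5)=21j^3/125>j^3/6$, there is $s\in[0,j/5]$ with $h'(s)=x$. For this $s$ we have $s\le2x/j^2$, $h(s)\ge0$ and $\nu=h''(s)\in[j^2/2,j^2]$. Expanding $h$ about $s$ gives

$$q_j(x)=(2\pi)^{-1}e^{h(s)-sx}\int e^{-\nu t^2/2-t^4}\cos(4st^3)\,dt.$$

Since $e^{-t^4}\cos(4st^3)\ge1-t^4-8s^2t^6$, the integral is at least

$$(2\pi/\nu)^{1/2}(1-3\nu^{-2}-120s^2\nu^{-3})\ge(2\pi)^{1/2}j^{-1}(1-51j^{-4})\ge(2\pi)^{1/2}/(2j).$$

This proves (A.4).

For (A.5), use

$$\Re h(s+it)\le j^2s^2/2+8s^4-j^2t^2/2.$$

If $x\ge j^3/6$, then $j^2\le4x^{2/3}$. Take $s=x^{1/3}/5$, and note that $2/25+8/625-1/5<-1/10$.

The density of $B_u$ at $x$ is proportional to $\sum_{j\ge J}\omega_j(u)q_j(x-uj^2)$. Suppose that the $j$th term is negative, and put $y=x-uj^2$. By (A.4), $|y|>j^3/6$, and so $|x-y|\le6|y|/J$. For large $J$ this implies $|x|\ge J^3/7$ and $|y|^{4/3}/10\ge|x|^{4/3}/11$. Thus there are no negative terms when $|x|<J^3/7$. Otherwise, by (A.5), their total magnitude is at most

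$$C_0\exp(-|x|^{4/3}/11),\qquad C_0=\sum_{j\ge1}\omega_j(1).\tag{A.6}$$

For $|x|\ge J^3/7$, consider the single term with $j=\lceil10|x|^{1/3}\rceil\ge J$. If $J$ is large, then $j\le11|x|^{1/3}$ and $|x-uj^2|\le1.1|x|\le j^3/6$. By (A.4), this term is at least

$$(66|x|^{1/3})^{-1}\exp\{-(11^4\cdot10^{-6}+0.0242)|x|^{4/3}\}\ge(66|x|^{1/3})^{-1}\exp(-|x|^{4/3}/20).$$

Since $C_0$ does not depend on $J$, this exceeds (A.6) on $|x|\ge J^3/7$ when $J$ is large. ••

**Proof of Theorem 3.** We have $j^2(t+u)^2/2\le10^{-6}j^4/2+10^6(t+u)^4/8$, so $M_{A_u}(t)\le Ce^{Ct^4}$ for real $t$. Also $M_{B_u}(z)=M_{A_u}(z)e^{-z^4}$. By Chernoff's bound, both laws have a finite moment $E\exp(c|X|^{4/3})$ for some $c>0$. Their transforms have the same zeros, so by Lemma A.4 we can fix $u\in[0,1]$ for which both satisfy (b).

Take $P_1=(A_u,B_0)$ and $P_2=(B_u,A_0)$. Both give $W$ the law $A_u*A_0*q$. The two errors are symmetric and have equal variances.

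For the second version of part i), remove from each predictor its largest normal factor and add that factor to the corresponding error. A largest factor exists by Lévy's continuity theorem. This operation preserves the law of $W$, symmetry of the errors, the zeros, and the upper bound on the moment generating functions.

In either version there is a real $s$ such that

$$\psi_{G_2}(z)-\psi_{G_1}(z)=-4z^3+sz.$$

Neither predictor is constant, since otherwise the other would contradict Marcinkiewicz's theorem. If a test were efficient at both pairs, Lemma A.3 iii) would give $(c_1-1)\psi_{G_1}(z)=-4z^3+sz-c_0$. Then $c_1\ne1$, and $\log M_{G_1}$ is a polynomial of degree 4. This again contradicts Marcinkiewicz's theorem, and proves i).

In ii), efficiency at both pairs would give $\psi_S=c_0+(c_1-1)\psi_G$ near the origin on the imaginary axis. Since $S$ is nondegenerate, $c_1\ne1$. Since $\psi_S$ is odd, $\psi_G(z)+\psi_G(-z)$ is constant there, and hence on the whole plane. By (b) the poles of these two terms cannot cancel, so $M_G$ has no zeros. The theorems of Hadamard and Marcinkiewicz then make $G$ normal or degenerate, contrary to assumption. ••

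The last lemma is a stability bound. Its first step is polynomial extrapolation from a neighborhood of zero, as in Meister (2007) and Gassiat, Le Corff and Lehéricy (2022). Below, $L\ge1$ and $C$ denotes constants that depend only on $L$.

**Lemma A.6.** *Let $P_1,P_2\in\mathcal R_L$, and write $\phi_j=\phi_{F_{P_j}}$. If $|\phi_1(t)-\phi_2(t)|\le\eta|t|$ for all $t$, and $\eta>0$ is sufficiently small, then*

$$|m_{P_1}(w)-m_{P_2}(w)|\le C\,\frac{\log\log(1/\eta)}{\log(1/\eta)}.$$

**Proof of Lemma A.6.** Put $N=\lfloor\log(1/\eta)/\{2\log\log(1/\eta)\}\rfloor$, so that $\eta\le N^{-2N}$. Let $R=N/\Gamma$, where $\Gamma\ge1$ will be fixed at a large value depending only on $L$. We take $\eta$ small enough that $R\ge2$. Write $M_j=M_{G_j}$, $\psi_j=\psi_{G_j}$ and

$$D(z)=M_1(z)M_2(-z)-M_1(-z)M_2(z).$$

By symmetry of the errors,

$$D(it)\phi_{Q_1}(t)\phi_{Q_2}(t)=\phi_1(t)\phi_2(-t)-\phi_1(-t)\phi_2(t).$$

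For $|t|\le t_0=L^{-1/2}$ we have $\phi_{Q_j}(t)\ge1/2$, and therefore $|D(it)|\le8\eta$.

The function $D$ is the Laplace transform of a signed measure on $[-2L,2L]$ of total variation at most 2. Its Taylor polynomial $D_N$ of degree $N-1$ thus satisfies

$$|D(z)-D_N(z)|\le2(2L|z|)^Ne^{2L|z|}/N!\le(C|z|/N)^N,\qquad|z|\le2N.$$

In particular, $|D_N|\le(C/N)^N$ on the segment $[-it_0,it_0]$. Bernstein's inequality for the growth of a polynomial off a segment gives $|D_N(z)|\le(1+2|z|/t_0)^N(C/N)^N$. Hence, for large $\Gamma$,

$$|D(z)|\le(C/\Gamma)^N\le e^{-\Gamma R},\qquad|z|\le2R.$$

Call a quantity *negligible* if it is bounded by $e^{(C-\Gamma)R}$, with $C$ independent of $\Gamma$. Both $D$ and $\eta$ are negligible.

We next construct an approximate even ratio of $M_2$ to $M_1$. Let $u_j(z)=(M_j(z),M_j(-z))\in\mathbb C^2$. On $|z|\le2R$, condition (2.5) and the bound on $X$ give $e^{-CR}\le|u_j|\le e^{CR}$ and $|u_j'|\le e^{CR}$. With the Hermitian product linear in its first argument, put

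$$H_0=\langle u_2,u_1\rangle/|u_1|^2.$$

This function is smooth and even. Lagrange's identity and differentiation give

$$|u_2-H_0u_1|=\frac{|D|}{|u_1|},\qquad\frac{\partial H_0}{\partial\bar z}=\frac{\langle u_2-H_0u_1,\,u_1'\rangle}{|u_1|^2}.$$

Both quantities are negligible.

Let $H$ be the Cauchy integral of $H_0$ over the circle $|z|=2R$. It is even and holomorphic inside the circle. By the Cauchy-Pompeiu formula, $|H-H_0|\le4R\sup|\partial H_0/\partial\bar z|$, which is negligible. Consequently $e^{-CR}\le|H|\le e^{CR}$ on $|z|<2R$ if $\Gamma$ is large.

The gradient estimate for the harmonic function $\log|H|$ gives $|H'/H|\le C$ on $|z|\le R$. Since $H'(0)=0$, Schwarz's lemma improves this to

$$|H'(z)/H(z)|\le C|z|/R,\qquad|z|\le R.\tag{A.7}$$

The holomorphic function $\rho=M_2-HM_1$ is negligible on $|z|<2R$. By Cauchy's estimate, $\rho'$ is negligible on $|z|\le R$. At $z=it$ with $|t|\le R$, condition (2.5) gives $|M_j(it)|=|M_j(-it)|\ge e^{-CR}$. At these points, therefore,

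$$\psi_2-\psi_1-H'/H=\{\rho'-\rho(\psi_1+H'/H)\}/M_2$$

is negligible. So is $\psi_1(it)\{\phi_2(t)-\phi_1(t)\}$. Fixing $\Gamma$ large and using (A.7), we obtain

$$|\psi_2(it)\phi_2(t)-\psi_1(it)\phi_1(t)|\le C|t||\phi_2(t)|/R+e^{-R},\qquad|t|\le R.$$

By (2.6), the integral of this bound over $|t|\le R$ is at most $C/R$. Also by (2.6), each of $|\psi_j(it)\phi_j(t)|$ and $|\phi_j(t)|$ has integral at most $L/R$ over $|t|>R$.

Let $f_j$ be the density of $F_{P_j}$. Fourier inversion and (A.1) now bound both $|m_{P_1}f_1-m_{P_2}f_2|$ and $|f_1-f_2|$ by $C/R$. Since $f_j(w)\ge1/L$ and $|m_{P_j}(w)|\le L$, the lemma follows. ••

**Proof of Theorem 4.** Choose a countable subset of $\mathcal R_L$ whose distribution functions $F_P$ are dense, in the supremum norm, among those of $\mathcal R_L$. Let $\tilde P$ be its first member for which $\|F_P-F_n\|_\infty$ is within $n^{-1/4}$ of the infimum. Put $\tilde m=m_{\tilde P}(w)$.

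With probability at least $1-2\exp(-2n^{1/2})$, the Dvoretzky-Kiefer-Wolfowitz and Chebyshev inequalities give

$$|F_{\tilde P}(x)-F_P(x)|\le\min(3n^{-1/4},C/x^2)\quad\text{for all }x.$$

Integration by parts then bounds the difference of the characteristic functions by $Cn^{-1/8}|t|$, and Lemma A.6 applies. On the complementary event the error is at most $2L$. This proves the upper bound.

For the lower bound, let $k\ge3$ be the least odd integer with $k^{k/2}\ge n$, so that $k\sim2\log n/\log\log n$. Let $\xi_1,\ldots,\xi_k$ be independent symmetric signs. Let $S_0$ be the law of $k^{-1}\sum\xi_j$, and let $S_1$ be its conditional law given $\prod\xi_j=1$. Then

$$M_{S_0}(z)=\cosh^k(z/k),\qquad M_{S_1}(z)=\cosh^k(z/k)+\sinh^k(z/k).$$

Under $P_0$, let $X=w-1$ and $Z\sim S_0*N_1$. Under $P_1$, let $X=w-1+V$ with $V\sim S_1$, and let $Z\sim N_1$.

For every complex $u$ we have $\max(|\cosh u|,|\sinh u|)\ge e^{-|u|}$. For $|u|\le1/2$ this follows from $|\cosh u|\ge\cos(\Im u)$. For $|u|>1/2$ it follows from $\cosh^2u-\sinh^2u=1$. Since $k$ is odd,

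$$|M_{S_1}(z)|+|M_{S_1}(-z)|\ge2\max\{|\cosh(z/k)|,|\sinh(z/k)|\}^k\ge2e^{-|z|}.$$

For both pairs we also have $|X|\le|w|+2$, $EZ^2\le2$, $|\phi_Q(t)|\le e^{-t^2/2}$ and $f_W(w)\ge\Phi'(2)$. Thus both belong to $\mathcal R_L$ for all $k$, once $L$ exceeds a constant depending on $w$.

The signed measure $S_1-S_0$ is the $k$-fold convolution of $(\delta_{1/k}-\delta_{-1/k})/2$, where $\delta_x$ is the point mass at $x$. The $L^1$ distance between the two densities of $W$ is therefore at most

$$k^{-k}\int|\Phi^{(k+1)}(x)|\,dx\le k^{-k}(k!)^{1/2}\le k^{-k/2}\le1/n.$$

Here the first inequality is the Cauchy-Schwarz inequality applied to the $k$th Hermite polynomial. The laws of the two samples are thus at total variation distance at most $1/2$.

Under $S_1$ the signs are pairwise independent, and their joint probabilities are at most twice the unconditional ones. Hence $EV=0$, $EV^2=1/k$ and $E|V|^3=O(k^{-3/2})$. Since $\Phi'(1-s)=\Phi'(1)\{1+s+O(s^2)\}$ for $|s|\le1$,

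$$m_{P_1}(w)-m_{P_0}(w)=\frac{E\{V\Phi'(1-V)\}}{E\{\Phi'(1-V)\}}=k^{-1}+O(k^{-3/2}).$$

Le Cam's two-point inequality gives a minimax risk of at least a constant multiple of $k^{-2}$, which completes the proof. ••
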